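# Resonance and Regularity in Recursive Averaging with Application to 3D Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study oscillatory systems whose amplitudes grow as the square roots of their frequencies. For the frequencies $\sqrt\omega$ and $\omega$, Abdelgalil and Taha obtained the averaging error $O(\omega^{-1/2})$ using two derivatives in the slower phase. We extend their theorem to any number of separated frequencies, for fields that are Lipschitz in all but the fastest phase and whose large terms are $C^s$, $s\ge1$, in their slower phases. The bound is attained, up to a constant, whenever the frequency ratios are integers. We then treat control-affine systems with two frequencies $\nu\ll\omega$ and bounded inputs of any Sobolev regularity $s>0$ in the slower phase. Outside a set of ratios $\omega/\nu$ of density zero, the error is $O(1/\nu+(\nu/\omega)^\gamma)$ for every $\gamma\in(0,1]$ with $\gamma<2s$. For these systems, discarding a set of frequencies of density zero lowers the regularity threshold for the original rate from $2$ to $1/2$. Neither threshold can be reduced. We apply the result to source seeking with a switched plane of oscillation.

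## I. Introduction

Averaging replaces a rapidly oscillating differential equation by a simpler one with nearly the same trajectories [1]. When the amplitude grows with the frequency, Lie brackets appear in the limit, as shown by Kurzweil and Jarník [2] and by Sussmann and Liu, see [3]. Combined with practical stability [4], this is the basis of the Lie bracket analysis of extremum seeking [5]. Later work covers singular perturbations [6], higher order brackets [7], hybrid systems [8], and fields that are nonsmooth in the state [9].

With several fast time scales, one averages them out in succession. Iterated averaging was studied by Persek [10] and by Ariel, Engquist, Kim and Tsai [11]. The result closest to ours is due to Abdelgalil and Taha [12, Theorem 2.1]. They considered
$$\dot x=\sqrt\omega\,F_1(x,t,\sqrt\omega t,\omega t)+F_2(x,t,\sqrt\omega t,\omega t),\tag{1}$$
with $F_1$ of class $C^2$ and $F_2$ of class $C^1$ in the first three arguments, and proved an error bound $C/\sqrt\omega$. They observed that their hypotheses might not be minimal. Large terms at two different frequencies occur in nested extremum seeking, where the successive estimates of [13] carry a factor exponential in the square root of the lower frequency.

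Related questions arise for elliptic equations with bounded multiscale coefficients. There, Niu, Shen and Xu [14] bounded the homogenization error by the sum of the scale ratios, and Niu, Xu and Zhuge [15] showed that smoothness suppresses resonance between scales. In (1), such resonances are amplified by the factor $\sqrt\omega$.

In this paper, we measure the cost of these resonances. Theorem 2.1 extends the theorem of [12] to $m$ frequencies, each of which may carry a large term. For fields that are at least Lipschitz in the slower phases, it gives an explicit bound that is optimal at integer ratios. Theorem 3.1 concerns control-affine systems with two frequencies. It shows that, outside a set of ratios of density zero, any positive Sobolev regularity in the slower phase gives convergence, however slowly the ratio grows. In particular, the inputs may be discontinuous in both phases.

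For control-affine systems of the form (1), the rate $\omega^{-1/2}$ therefore holds for all large $\omega$ outside a set of density zero as soon as $s>1/2$. For $s<1/2$ it can fail at every large $\omega$. Without an exceptional set, it can fail for every Hölder exponent $s<2$.

We use several known ideas. Truncation of high harmonics is classical in multiphase averaging [16], and correctors expanded in a scale ratio appear in [15]. The use of Fourier estimates in a parameter to control an equation for most values of that parameter follows Christ and Kiselev [17], and its formulation through variation norms follows [18].

## II. Recursive Averaging on Several Time Scales

Let $J\subset\{1,\dots,m\}$ and $1\le\omega_1\le\dots\le\omega_m$. Consider Carathéodory solutions of
$$\dot x=\sum_{j\in J}\sqrt{\omega_j}\,f_j(x,t,\omega_1t,\dots,\omega_jt)+f_0(x,t,\omega_1t,\dots,\omega_mt),\tag{2}$$
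with $x(t_0)=x_0\in\mathbb R^n$. The phases $\theta_j=\omega_jt$ lie in $\mathbb T=\mathbb R/\mathbb Z$. We write $D$ for the derivative in $(x,t)$ at fixed phases, and $\langle\cdot\rangle$ for the mean over all phases.

**Assumption 2.1.** For some $s\ge1$ the following hold, with bounds that are uniform for $x$ in compact sets, all $t$, and all phases.

- **A1** The fields are Borel measurable and 1-periodic in each phase.
- **A2** In $(x,t)$, the field $f_0$ is bounded in $C^1$ and each $f_j$, $j\in J$, is bounded in $C^2$.
- **A3** $\int_0^1f_j\,d\theta_j=0$ for $j\in J$.
- **A4** $f_0$, and $f_j$ and $Df_j$ for $j\in J$, are Lipschitz in $\theta_1,\dots,\theta_{m-1}$.
- **A5** Each $f_j$, $j\in J$, is bounded in $C^s$ as a function of $\theta_1,\dots,\theta_{j-1}$. For integer $s$, a bound in $C^{s-1,1}$ suffices.

Let $I_jf_j$ be the primitive of $f_j$ in $\theta_j$ with mean zero, and let $[a,b]=(\partial_xb)a-(\partial_xa)b$. The averaged system is
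$$\dot{\bar x}=\bar f(\bar x,t),\qquad \bar x(t_0)=x_0,\qquad \bar f=\langle f_0\rangle+\frac12\sum_{j\in J}\big\langle[I_jf_j,f_j]\big\rangle.\tag{3}$$

For a compact $\mathcal K\subset\mathbb R^n$ and $t_f>0$, call $(\mathcal K,t_f)$ *admissible* if the solutions of (3) with $x_0\in\mathcal K$ and $t_0\in\mathbb R$ remain in one compact set $\mathcal M$ during $[t_0,t_0+t_f]$. Put
$$\operatorname{err}=\sup\big\{|x(t)-\bar x(t)|:\ x_0\in\mathcal K,\ t_0\in\mathbb R,\ 0\le t-t_0\le t_f\big\}.$$
An upper bound on $\operatorname{err}$ includes the assertion that $x$ exists and is unique on these intervals. Finally, let $\rho_1=0$ and $\rho_j=\omega_{j-1}/\omega_j$ for $j\ge2$, and set
$$E=\frac1{\omega_1}+\sum_{j=2}^m\rho_j+\sum_{j\in J}\Big(\frac1{\sqrt{\omega_j}}+\sqrt{\omega_j}\,\rho_j^{\,s}\Big).\tag{4}$$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $(\mathcal K,t_f)$ be admissible. There are $C,E_0>0$, independent of the frequencies, such that $\operatorname{err}\le CE$ whenever $E\le E_0$.*

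**Remark 1.** For $m=2$, $J=\{2\}$, $s=2$ and $(\omega_1,\omega_2)=(\sqrt\omega,\omega)$, we have $E=4/\sqrt\omega$. This recovers [12, Theorem 2.1], since other periods are obtained by rescaling. Here we read the boundedness in $t$ assumed in [12] as including the derivatives, and we state as a hypothesis the compactness of $\mathcal M$ that is used in its proof.

We first make two reductions, which also apply in Section III. Multiply the fields by a smooth compactly supported function of $x$ that equals one within distance 2 of $\mathcal M$. All bounds become global, and once the error is less than 1, the trajectories in question are those of the original system. Next, append $t$ to the state. This adds the component $1$ to $f_0$ and the component $0$ to the other fields, so the brackets are unchanged.

We write $\|f\|_k$ for the supremum, over states and phases, of the state derivatives of order at most $k$. Constants never depend on the frequencies, on $t_0$, or on $x_0\in\mathcal K$. Integration by parts in $\theta_j$ gives
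$$\tfrac12\big\langle[I_jf_j,f_j]\big\rangle=-\big\langle D(I_jf_j)\,f_j\big\rangle.\tag{5}$$

Fix an even smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For functions of $(\sigma,\tau)\in\mathbb T^d\times\mathbb T$, let $P_K$ multiply the $k$-th Fourier coefficient in $\sigma$ by $\prod_i\chi(k_i/K)$. This is convolution at scale $1/K$ with a Schwartz function of integral one whose higher moments vanish. Hence $P_K$ is uniformly bounded in the supremum norm, and Taylor's formula gives
$$\|f-P_Kf\|_\infty\le CK^{-s}\sup_\tau\|f(\cdot,\tau)\|_{C^s}.\tag{6}$$
Let $I$ denote the mean-zero primitive in $\tau$.

**Lemma 2.1.** *Let $a(\sigma,\tau)$ be a bounded Borel function with values in a separable Hilbert space. Suppose that it has mean zero in $\tau$ and is a trigonometric polynomial of degree at most $K$ in each $\sigma_i$. Let $T=\alpha\cdot\partial_\sigma$, where $2\pi K\sum_i|\alpha_i|\le1$. Then the $q$-th term of*
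$$u=\sum_{q\ge0}(-IT)^qIa\tag{7}$$
*is bounded by $4^{-q-1}\|a\|_\infty$, and $\|u-Ia\|_\infty\le\|Ta\|_\infty$. Moreover, $\tau\mapsto u(\alpha\tau,\tau)$ is a primitive of $\tau\mapsto a(\alpha\tau,\tau)$.*

*Proof.* We have $Ia(\sigma,\tau)=\int_0^1(\frac12-\xi)a(\sigma,\tau-\xi)\,d\xi$, so $I$ has norm at most $1/4$. By Bernstein's inequality, $T$ has norm at most 1 on these polynomials. Since $I$ and $T$ commute, both estimates follow. The sum satisfies $u=I(a-Tu)$. Its finitely many Fourier coefficients in $\sigma$ are therefore Lipschitz in $\tau$, and $\partial_\tau u+Tu=a$. ∎

For vector fields, (7) commutes with $D$, so the estimates hold in each norm $\|\cdot\|_k$.

**Lemma 2.2.** *Let $a,b,u,g$ be time dependent fields with $\|a\|_2,\|b\|_2,\|u\|_2,\|g\|_1\le C$. Suppose that $u$ is a primitive in time of $\omega a$, where $\omega\ge1$. If $0\le\delta\le1$ and*
$$\dot y=\sqrt\omega\,(a+b)(y)+g(y)+O(\delta),$$
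*then $z=y-\omega^{-1/2}u(y)$ satisfies*
$$\dot z=\sqrt\omega\,b(z)+\big(g-Du\,a+[u,b]\big)(z)+O(\delta+\omega^{-1/2}).$$

*Proof.* The derivative $Du$ is jointly continuous in state and time. The chain rule gives, almost everywhere,
$$\dot z=\sqrt\omega\,b(y)+g(y)-Du(y)(a+b)(y)+O(\delta+\omega^{-1/2}).$$
By Taylor's formula, $\sqrt\omega\,b(y)=\sqrt\omega\,b(z)+Db(z)u(z)+O(\omega^{-1/2})$. The other terms are uniformly Lipschitz, so replacing $y$ by $z$ in them costs $O(\omega^{-1/2})$. ∎

*Proof of Theorem 2.1.* Assume $E\le1$. We remove all large terms before comparing trajectories, so that Gronwall's inequality is used only once.

*Step I: Removal of the large terms.* Take the indices $j\in J$ in decreasing order, and put
$$b_j=\sum_{i\in J,\ i<j}\sqrt{\omega_i/\omega_j}\;f_i.$$
Suppose that a curve $y=x+O(E)$ satisfies
$$\dot y=\sqrt{\omega_j}\,(f_j+b_j)(y)+g(y)+O(E),\qquad\|g\|_1\le C.\tag{8}$$
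For the largest index this holds with $y=x$ and $g=f_0$.

If $j\ge2$, apply Lemma 2.1 with
$$\sigma=(\theta_1,\dots,\theta_{j-1}),\quad \tau=\theta_j,\quad \alpha_i=\frac{\omega_i}{\omega_j},\quad K=\frac1{2\pi m\rho_j},\quad a=P_Kf_j.$$
By A2, $\|a\|_2+\|u\|_2\le C$. By A4, $\|f_j-a\|_1+\|Ta\|_1\le C\rho_j$. Together with A5 and (6), this gives
$$\|f_j-a\|_0\le C\rho_j^{\,s},\qquad\|u-I_jf_j\|_1\le C\rho_j.\tag{9}$$
If $j=1$, take $a=f_1$ and $u=I_1f_1$, for which (9) is trivial.

By (9), the term $\sqrt{\omega_j}(f_j-a)$ can be included in the remainder of (8). Lemma 2.2 and (9) then yield a curve $z=x+O(E)$ with
$$\dot z=\sqrt{\omega_j}\,b_j(z)+\big(g-D(I_jf_j)f_j+[I_jf_j,b_j]\big)(z)+O(E).$$
This is (8) for the next index. After the last index, we have a curve $y=x+O(E)$ such that
$$\dot y=g(y)+O(E),\qquad g=f_0+\sum_{j\in J}\big([I_jf_j,b_j]-D(I_jf_j)f_j\big).$$
The field $g$ is uniformly bounded and uniformly Lipschitz in $y,\theta_1,\dots,\theta_{m-1}$. Since $b_j$ does not depend on $\theta_j$, the bracket $[I_jf_j,b_j]$ has mean zero. Thus $\langle g\rangle=\bar f$ by (5).

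*Step II: Averaging of the bounded terms.* Let $g^{(j)}$ be the mean of $g$ over $\theta_{j+1},\dots,\theta_m$, so that $g^{(m)}=g$ and $g^{(0)}=\bar f$. The difference $g^{(j)}-g^{(j-1)}$ has mean zero in $\theta_j$.

During a time interval of length $1/\omega_j$, the curve $y$ moves by $O(1/\omega_j)$ and the slower phases move by $O(\rho_j)$. Freezing these variables shows that the integral of $g^{(j)}-g^{(j-1)}$ along $y$ over that interval is $O(E/\omega_j)$. There are at most $\omega_jt_f$ such intervals, and an incomplete one contributes $O(1/\omega_j)$. Summing over the intervals and over $j$ gives
$$y(t)=x_0+\int_{t_0}^t\bar f(y)\,dt'+O(E).$$
Since $\bar f$ is Lipschitz and $y=x+O(E)$, Gronwall's inequality completes the proof. ∎

**Remark 2.** Let $\omega_j=\Omega^j$ and $m\in J\subset\{2,\dots,m\}$. Then $E$ is of order $\Omega^{-1}+\Omega^{m/2-s}$. Convergence holds for $s>m/2$, and the rate $1/\Omega$ holds for $s\ge1+m/2$. Thus each further scale costs half a derivative. If $f_j$ depends on no phase other than $\theta_j$, then $a=f_j$ in Step I, and the term $\sqrt{\omega_j}\rho_j^s$ may be deleted from (4).

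Practical stability follows by the argument of [4]. Write $|x|_{\mathcal S}$ for the distance from $x$ to a set $\mathcal S$.

**Theorem 2.2.** *Let Assumption 2.1 hold. Let a compact set $\mathcal S$ be globally uniformly asymptotically stable for (3), so that $|\bar x(t)|_{\mathcal S}\le\Phi(|x_0|_{\mathcal S},t-t_0)$ for some $\Phi$ of class $\mathcal{KL}$. For all $R\ge\delta>0$, if $E$ is sufficiently small, every solution of (2) with $|x_0|_{\mathcal S}\le R$ satisfies*
$$|x(t)|_{\mathcal S}\le\Phi(|x_0|_{\mathcal S},t-t_0)+\delta,\qquad t\ge t_0.\tag{10}$$

*Proof.* Choose $\delta'\in(0,\delta]$ with $\Phi(\delta',0)\le\delta/2$, and $t_f$ with $\Phi(R,t_f)\le\delta'/2$. The pair $(\{|x|_{\mathcal S}\le R\},t_f)$ is admissible, so we may assume $\operatorname{err}\le\delta'/2$. This gives (10) up to time $t_0+t_f$. By induction, $|x(t_0+it_f)|_{\mathcal S}\le\delta'$ for all integers $i\ge1$. Between these times, the distance is at most $\Phi(\delta',0)+\delta'/2\le\delta$. ∎

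## III. Recursive Averaging with Rough Inputs

The resonance term $\sqrt{\omega_j}\rho_j^s$ is unavoidable at integer ratios (Example 5.1). We now show that, for control-affine systems with two frequencies, it is absent at most ratios. Consider
$$\dot x=\sqrt\omega\,B(x,t)\,v(\nu t,\omega t)+B_0(x,t)\,w(\nu t,\omega t),\qquad N=\omega/\nu.\tag{11}$$
The inputs take values in a real separable Hilbert space $\mathcal H$, for instance a Euclidean space. The averaged system is (3) with $m=2$, $J=\{2\}$, $f_2=Bv$ and $f_0=B_0w$. Put $e(\theta)=\exp(2\pi\mathrm i\theta)$, and let $\hat v(k,l)$ be the Fourier coefficient of $e(k\sigma+l\tau)$ in $v(\sigma,\tau)$.

**Assumption 3.1.** For some $s>0$:

- **B1** $B$ and $B_0$ take values in the bounded linear maps $\mathcal H\to\mathbb R^n$. They are bounded in $C^2$ and $C^1$ respectively, for $x$ in compact sets and all $t$.
- **B2** $v,w:\mathbb T^2\to\mathcal H$ are bounded and Borel, and $\int_0^1v(\sigma,\tau)\,d\tau=0$ for every $\sigma$.
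- **B3** $\sum_{k,l}(1+|k|)^{2s}\big(|\hat v(k,l)|^2+|\hat w(k,l)|^2\big)<\infty$.

No regularity in $\tau$ is required. Square waves in $\sigma$ satisfy B3 for every $s<1/2$.

**Remark 3.** Infinite dimensional $\mathcal H$ allows fields that are not control-affine. Suppose that $f_0,f_2$ are 1-periodic in $t$ or independent of it, and that $f_2$ has mean zero in $\tau$. Suppose also that they are $C^p$ in $(x,t)$ for an integer $p>(n+5)/2$, and that their derivatives up to order $p$ are bounded and satisfy B3 uniformly on compact sets. After the cutoff in $x$, take $\mathcal H=H^p(\mathbb R^n\times\mathbb T;\mathbb R^n)$, let $v,w$ be the fields themselves, and let $B=B_0$ be evaluation at $(x,t)$. Sobolev's embedding gives B1. In this case, the exceptional set below depends on the cutoff.

**Theorem 3.1.** *Let $v,w$ satisfy B2 and B3, and let*
$$0<\gamma\le1,\qquad\gamma<2s,\qquad0<\beta<s-\gamma/2.$$
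*There are a measurable set $\mathcal E\subset[1,\infty)$ and a constant $C_0$, depending only on $v,w,s,\gamma,\beta$, such that*
$$\operatorname{meas}(\mathcal E\cap[M,2M])\le C_0M^{1-\beta}\qquad(M\ge1),\tag{12}$$
*and the following holds. For all $B,B_0$ satisfying B1 and every admissible $(\mathcal K,t_f)$, there are $C,\nu_0>0$ such that*
$$\operatorname{err}\le C\big(\nu^{-1}+N^{-\gamma}\big)\qquad\text{whenever }\nu,N\ge\nu_0\text{ and }N\notin\mathcal E.\tag{13}$$

In particular, take $\nu=\sqrt\omega$, $s>1/2$ and $\gamma=1$. Then $\operatorname{err}\le C/\sqrt\omega$ for large $\omega$, and the excluded values occupy a proportion $O(\Omega^{-\beta/2})$ of $[\Omega,4\Omega]$.

The proof rests on an estimate for integrals along lines of slope $N$ in $\mathbb T^2$. Fix an integer $M\ge2$, and let $\mathbb P$ and $\mathbb E$ refer to the uniform distribution of $N$ on $[M,2M)$. Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals. For a bounded Borel function $p$ on $\mathbb T^2$ with values in a separable Hilbert space, define
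$$p^N(\sigma)=p(\sigma,N\sigma)-\int_0^1p(\sigma,\tau)\,d\tau,\qquad [p]^2=\sum_{k,l}\Big(1+\frac{|k|}M\Big)^{2s}|\hat p(k,l)|^2,$$
$$S_j(p)=\sup_{i\in\mathbb Z}\Big(\sum_{\Delta\in\mathcal D_j}\Big|\int_{i+\Delta}p^N\Big|^2\Big)^{1/2},\qquad Z(p)=\sup_{i\in\mathbb Z}\Big|\int_0^ip^N\Big|.$$
For $0<\delta\le1/4$, let $\mathcal G_\delta$ be the set of $N$ with $\operatorname{dist}(lN,\mathbb Z)\ge\delta/l^2$ for all $l\ge1$. Its complement has probability at most $2\delta\sum_{l\ge1} l^{-2}\le4\delta$.

**Lemma 3.1.** *With $C$ depending only on $s$,*
$$\mathbb E\,S_j(p)\le C\sqrt{j+1}\,M^{-1/2}[p],\qquad\mathbb E\big(Z(p)\mathbf 1_{\mathcal G_\delta}\big)\le C\log(1/\delta)\,M^{-1/2}[p].$$

*Proof.* Lowering $s$ lowers $[p]$, so we may assume $s\le1/4$. Let $p_l(\sigma)$ be the $l$-th Fourier coefficient of $p$ in $\tau$, and put
$$A_{l,j}=\Big(\sum_{\Delta\in\mathcal D_j}\Big|\int_\Delta p_l(\sigma)e(lN\sigma)\,d\sigma\Big|^2\Big)^{1/2},\qquad\mu_l^2=\sum_k\Big(1+\frac{|k|}M\Big)^{2s}|\hat p(k,l)|^2.$$
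We claim that, for almost every $N$,
$$S_j(p)\le\sum_{l\ne0}A_{l,j},\qquad Z(p)\le\sum_{l\ne0}\frac{A_{l,0}}{\operatorname{dist}(lN,\mathbb Z)}.\tag{14}$$
Translation of $\sigma$ by an integer $i$ multiplies the $l$-th mode by $e(lNi)$. The triangle inequality and a geometric sum therefore give the bounds (14) for each Fejér mean of $p$ in $\tau$. These means are uniformly bounded, and a subsequence converges to $p$ almost everywhere. Preimages of null sets under $(\sigma,N)\mapsto(\sigma,N\sigma)$ are null. Thus, for almost every $N$, the subsequence converges almost everywhere on the line of slope $N$. Dominated convergence proves (14).

Fix $l\ne0$ and write $lN=\kappa+\vartheta$, with $\kappa\in\mathbb Z$ and $0\le\vartheta<1$. Then $\kappa$ and $\vartheta$ are independent, $\kappa$ is uniform on $|l|M$ consecutive integers, and $\vartheta$ is uniform on $[0,1)$. For fixed $\vartheta$ and any $\phi\in L^2(0,1)$, Bessel's inequality gives
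$$\mathbb E_\kappa\sum_{\Delta\in\mathcal D_j}\Big|\int_\Delta\phi(\sigma)e(\vartheta\sigma)e(\kappa\sigma)\,d\sigma\Big|^2\le\frac{\|\phi\|_{L^2}^2}{|l|M}.\tag{15}$$
Hence $\mathbb E_\kappa A_{l,j}\le\mu_l(|l|M)^{-1/2}$.

For a second bound, split $p_l$ at $|k|=|l|M/2$. The part with larger $|k|$ has $L^2$ norm at most $C|l|^{-s}\mu_l$, and we apply (15) to it. In the other part, $|k+lN|\ge|l|M/2$. By the Cauchy–Schwarz inequality, its contribution to each of the $2^j$ integrals is at most
$$\frac1{|l|M}\sum_{|k|\le|l|M/2}|\hat p(k,l)|\le\frac{C\mu_l\,(M|l|^{1-2s})^{1/2}}{|l|M}=C\mu_l|l|^{-s}(|l|M)^{-1/2}.$$
Combining the two bounds, for every $\vartheta$,
$$\mathbb E_\kappa A_{l,j}\le C\mu_l(|l|M)^{-1/2}\min\{1,\,2^{j/2}|l|^{-s}\}.\tag{16}$$
The first assertion follows from (14) and the Cauchy–Schwarz inequality, because
$$\sum_l\mu_l^2=[p]^2,\qquad \sum_{l\ne0}|l|^{-1}\min\{1,2^j|l|^{-2s}\}\le C(j+1).$$

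On $\mathcal G_\delta$ we have $\operatorname{dist}(\vartheta,\mathbb Z)\ge\delta/l^2$. The integral of $1/\operatorname{dist}(\vartheta,\mathbb Z)$ over this range is at most $2\log(l^2/\delta)$. Since (16) holds for each $\vartheta$,
$$\mathbb E\big(Z(p)\mathbf 1_{\mathcal G_\delta}\big)\le CM^{-1/2}\sum_{l\ne0}\mu_l|l|^{-1/2-s}\log(l^2/\delta).$$
Another application of the Cauchy–Schwarz inequality finishes the proof. ∎

We also use Young's inequality [19], in the Banach space form given in [20, Chapter 1]. On a compact interval, let $\|X\|_{V^r}$ be the supremum of $(\sum_i|X(\sigma_{i+1})-X(\sigma_i)|^r)^{1/r}$ over all partitions. If $1\le r<2$, and $X$ and $Y$ are continuous paths of vectors and of bounded linear maps with finite $r$-variation, then
$$\Big\|\int^{\,\cdot}Y\,dX\Big\|_{V^r}\le C_r\big(\|Y\|_\infty+\|Y\|_{V^r}\big)\|X\|_{V^r}.\tag{17}$$
All paths below are Lipschitz, so the integrals are ordinary ones.

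*Proof of Theorem 3.1.* The low harmonics of $v$ will be removed by Lemma 2.2. The high harmonics need not be small pointwise, but for most $N$ their primitive is small in $V^r$ for some $r<2$.

Let $M\ge2$ be a power of two and let $N\in[M,2M)$. Put
$$\eta=M^{-\gamma/2},\qquad K=\frac M{4\pi},\qquad a=P_Kv,\qquad h=v-a.$$
Both $a$ and $h$ are uniformly bounded and have mean zero in $\tau$. Lemma 2.1 with $\alpha=1/N$ gives the corrector
$$u=\sum_{q\ge0}(M/N)^qu_q,\qquad u_q=(-M^{-1}I\partial_\sigma)^qIa,\qquad\|u_q\|_\infty\le C4^{-q}.$$
The functions $a,h,u_q$ do not depend on $N\in[M,2M)$. Define
$$X(\sigma)=\sqrt N\int_0^\sigma h(\sigma',N\sigma')\,d\sigma'.$$
Choose $\epsilon\in(0,1/4)$ with $(1+2s)\epsilon<s-\gamma/2-\beta$, and let $1/r=1/2+\epsilon$.

*Step I: The exceptional set.* Let $\mathcal E\cap[M,2M)$ consist of those $N$ for which at least one of the following fails:
$$\sqrt N\,Z(h)+\sup_{i\in\mathbb Z}\|X\|_{V^r[i,i+1]}\le\eta,\tag{18}$$
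$$S_0(w-P_Kw)+S_0(u\otimes h)\le\eta^2.\tag{19}$$
Here $\otimes$ is the Hilbert tensor product. Note that (18) implies $\sup_{\mathbb R}|X|\le\eta$. We also include $[1,2)$ in $\mathcal E$.

Only modes with $|k|\ge K/2$ occur in $h$ and $w-P_Kw$. Hence B3 gives
$$[h]+[w-P_Kw]\le CM^{-s}.\tag{20}$$
An interval with dyadic endpoints is a union of nonoverlapping dyadic intervals, at most two of each length. By continuity of $X$ and the inequalities of Minkowski and Hölder,
$$\sup_i\|X\|_{V^r[i,i+1]}\le2\sqrt N\sum_{j\ge0}2^{j\epsilon}S_j(h).$$
For $2^j\le M^{1+2s}$, use Lemma 3.1 and (20). For larger $j$, use $S_j(h)\le2^{-j/2}\|h\|_\infty$. This gives
$$\mathbb E\sup_i\|X\|_{V^r[i,i+1]}\le CM^{-s+(1+2s)\epsilon}\sqrt{\log M}.$$
With $\delta=M^{-s}/4$, we also have
$$\mathbb E\big(\sqrt N\,Z(h)\mathbf 1_{\mathcal G_\delta}\big)\le CM^{-s}\log M,\qquad \mathbb P(N\notin\mathcal G_\delta)\le M^{-s}.$$
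By Markov's inequality and the choice of $\epsilon$, condition (18) fails with probability at most $CM^{-\beta}$.

To treat (19), let $\Pi_i$ be the orthogonal projection onto the modes $|k|>2^iM$. The quantity $[p]^2$ is comparable to $\|p\|_{L^2}^2+\sum_{i\ge1}4^{is}\|\Pi_ip\|_{L^2}^2$. Since $u_q$ has degree less than $M$ in $\sigma$,
$$\Pi_i(u_q\otimes h)=\Pi_i(u_q\otimes\Pi_{i-1}h),\qquad i\ge1.$$
It follows that $[u_q\otimes h]\le C\|u_q\|_\infty[h]\le C4^{-q}M^{-s}$. Also, $S_0(u\otimes h)\le\sum_qS_0(u_q\otimes h)$. By Lemma 3.1, the left side of (19) has expectation at most $CM^{-1/2-s}$. Therefore (19) fails with probability at most
$$CM^{\gamma-1/2-s}\le CM^{\gamma/2-s}\le CM^{-\beta}.$$
This proves (12) for powers of two, and hence for every $M\ge1$. From now on, $N\notin\mathcal E$.

*Step II: Identification of the averaged field.* Make the two reductions of Section II. The equation $\dot t=1$ adds the same constant vector to each drift below, and we omit it. Define $\Gamma(y):\mathcal H\otimes\mathcal H\to\mathbb R^{n+1}$ by
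$$\Gamma(y)(\xi\otimes\zeta)=D\big(B(y)\xi\big)\,B(y)\zeta.$$
If $B^i(y)\in\mathcal H$ are the rows of $B$, the $i$-th component of $\Gamma$ is the inner product with the finite sum $\sum_j\partial_jB^i\otimes B^j$. Thus $\Gamma$ is bounded and Lipschitz in operator norm. By (5),
$$\bar f=B_0\langle w\rangle-\Gamma\langle Iv\otimes v\rangle.$$

Apply Lemma 2.2 to the fields $Ba$, $Bh$, $Bu$ and $B_0w$. The curve $y=x-\omega^{-1/2}B(x)u$ satisfies
$$\dot y=\sqrt\omega\,B(y)h+G(y,\nu t,\omega t)+O(\omega^{-1/2}),\tag{21}$$
where
$$G=B_0w+\Gamma Q,\qquad Q=h\otimes u-u\otimes h-u\otimes a.$$
We claim that, for every fixed state $y$ and every $i\in\mathbb Z$,
$$\Big|\int_i^{i+1}G(y,\sigma,N\sigma)\,d\sigma-\bar f(y)\Big|\le C\eta^2.\tag{22}$$

Observe that $S_0(p)=\sup_i|\int_i^{i+1}p(\sigma,N\sigma)\,d\sigma-\langle p\rangle|$. The functions $P_Kw$ and $u\otimes a$ are bounded and have degree at most $2K$ in $\sigma$, and $4\pi K/N\le1$. Subtracting their means in $\tau$ and applying Lemma 2.1 gives
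$$S_0(P_Kw)+S_0(u\otimes a)\le C/N\le C\eta^2.$$
Together with (19) and $S_0(h\otimes u)=S_0(u\otimes h)$, this yields $S_0(w)+S_0(Q)\le C\eta^2$.

It remains to compare the means. We have
$$\langle Q\rangle+\langle Iv\otimes v\rangle=\langle h\otimes u\rangle-\langle(u-Iv)\otimes v\rangle.$$
The modes of $v,h,u$ with $l=0$ vanish. For $l\ne0$,
$$\hat u(k,l)=\frac{\chi(k/K)\,\hat v(k,l)}{2\pi\mathrm i\,(l+k/N)},\qquad\widehat{Iv}(k,l)=\frac{\hat v(k,l)}{2\pi\mathrm i\,l}.$$
Hence $|\hat u|\le|\hat v|$ and $|\hat h|+|\hat u-\widehat{Iv}|\le C\min\{1,|k|/M\}|\hat v|$. Parseval's identity and $\gamma\le\min\{1,2s\}$ now give
$$\big|\langle Q\rangle+\langle Iv\otimes v\rangle\big|\le CM^{-\gamma}\sum_{k,l}|k|^\gamma|\hat v(k,l)|^2\le C\eta^2.$$
This proves (22).

*Step III: Comparison of trajectories.* Put $\lambda=\nu^{-1/2}$ and $E'=\lambda^2+\eta^2$. Then $\omega^{-1/2}\le\lambda\eta\le E'$. In the time $\sigma=\nu t$, equation (21) reads
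$$dy=\lambda B(y)\,dX+\lambda^2\big(G(y,\sigma,N\sigma)+O(E')\big)\,d\sigma.\tag{23}$$
Fix $t\in[t_0,t_0+t_f]$ and cut $[\nu t_0,\nu t]$ at the integers. This produces at most $\nu t_f+2$ cells, of which at most two have length less than one. On each cell, (17), (18) and (23) give
$$\|y\|_{V^r}\le C\lambda\eta\,(1+\|y\|_{V^r})+C\lambda^2.$$
The variation is finite because $y$ is Lipschitz. For $\nu_0$ large, we can absorb it on the left and obtain
$$\|y\|_{V^r}\le CE'\quad\text{on every cell.}\tag{24}$$

Integrate the first term of (23) by parts over $[\nu t_0,\nu t]$, and substitute (23) for $dy$. Since $|X|\le\eta$ and the interval has length at most $t_f\lambda^{-2}$,
$$\lambda\int B(y)\,dX=-\lambda^2\int\Gamma(y)(X\otimes dX)+O(\lambda\eta).$$
On each cell, the path of operators $\Gamma(y)(X\otimes\cdot)$ has supremum and $r$-variation at most $C\eta$, by (18) and (24). By (17), each cell contributes $O(\eta^2)$ to the last integral. There are $O(\lambda^{-2})$ cells, so
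$$\lambda\int B(y)\,dX=O(\eta^2+\lambda\eta)=O(E').$$

For the second term of (23), freeze $y$ on each complete cell. By (22), (24) and the Lipschitz bounds on $G$ and $\bar f$, the integral of $G-\bar f$ along $y$ over that cell is $O(E')$. The incomplete cells contribute $O(1)$. Hence $\lambda^2\int(G-\bar f)\,d\sigma=O(E')$.

Returning to the time $t$, we have
$$y(t)=x_0+\int_{t_0}^t\bar f(y)\,dt'+O(E'),\qquad x=y+O(E').$$
Gronwall's inequality and $E'\le\nu^{-1}+2N^{-\gamma}$ give (13). ∎

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\mathcal E$ be given by Theorem 3.1. Suppose that a compact set $\mathcal S$ is globally uniformly asymptotically stable for the averaged system, with $\Phi$ as in Theorem 2.2. For all $R\ge\delta>0$, the solutions of (11) with $|x_0|_{\mathcal S}\le R$ satisfy (10), provided that $\nu$ and $N\notin\mathcal E$ are sufficiently large.*

*Proof.* The set $\mathcal E$ does not depend on $(\mathcal K,t_f)$. The proof of Theorem 2.2 therefore applies with (13) in place of Theorem 2.1. ∎

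## IV. 3D Source Seeking with a Switched Plane

The bounded extremum seeking law of Scheinker and Krstić [21] can be used to search within a plane. In [12], a rigid body explores three dimensions by turning such a plane smoothly at an intermediate frequency. Theorem 3.1 allows the plane to jump. We show this for a velocity-actuated point:
$$\dot p=\sqrt{4\pi\omega}\;\mathbf R(\nu t)\,(\cos\psi,\ \sin\psi,\ 0)^\top,\qquad\psi=2\pi\omega t-c(p).\tag{25}$$
Here $c$ is the measured signal strength and $\mathbf R:\mathbb T\to\mathrm{SO}(3)$ is a prescribed schedule.

**Assumption 4.1.** The function $c$ is $C^2$, tends to $-\infty$ at infinity, and has exactly one critical point $p^*$. The schedule $\mathbf R$ is Borel, with entries in $H^s(\mathbb T)$ for some $s>0$. The normal $\mathbf R\mathbf e_3$ is not almost everywhere parallel to one fixed vector.

**Theorem 4.1.** *Under Assumption 4.1, there is a set $\mathcal E$ of density zero, independent of $c$, such that $p^*$ is semi-globally practically uniformly asymptotically stable for (25), in the sense of (10), as $\nu\to\infty$ and $\omega/\nu\to\infty$ outside $\mathcal E$.*

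*Proof.* The addition formulas put (25) in the form (11), with $w=0$ and
$$v=\big(\mathbf R(\sigma)\cos2\pi\tau,\ \mathbf R(\sigma)\sin2\pi\tau\big).$$
Only $B$ depends on $c$. Let $\mathbf n=(\cos\psi,\sin\psi,0)^\top$ and $f=\sqrt{4\pi}\,\mathbf R\mathbf n$. Then $\partial_p(If)=-(2\pi)^{-1}f\,\nabla c^\top$, so
$$-\partial_p(If)\,f=2\,\mathbf R\mathbf n\mathbf n^\top\mathbf R^\top\nabla c.$$
By (5), the averaged system is
$$\dot{\bar p}=\mathbf A\nabla c(\bar p),\qquad\mathbf A=\mathrm{Id}-\int_0^1(\mathbf R\mathbf e_3)(\mathbf R\mathbf e_3)^\top d\sigma.$$
For $\xi\ne0$ we have $\xi^\top\mathbf A\xi=\int_0^1|\xi\times\mathbf R\mathbf e_3|^2d\sigma>0$. Hence $c(p^*)-c$ is a radially unbounded strict Lyapunov function, and Theorem 3.2 applies. ∎

## V. Examples and Optimality

The following examples are solved explicitly. In all of them, $t_0=0$, $x_0=0$ and $t_f=1$.

**Example 5.1 (Every term of (4) is attained).** Suppose that $N_j=1/\rho_j$ is an integer for each $j\ge2$. Form a system whose components are the decoupled scalar equations
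$$\begin{aligned}
\dot x&=\cos2\pi\theta_1,\\
\dot x&=\rho_j\cos2\pi(\theta_j-N_j\theta_{j-1})&&(j\ge2),\\
\dot x&=\sqrt{\omega_j}\,\cos2\pi\theta_j&&(j\in J),\\
\dot x&=\sqrt{\omega_j}\,\rho_j^{\,s}\cos2\pi(\theta_j-N_j\theta_{j-1})&&(j\in J,\ j\ge2).
\end{aligned}$$
Assumption 2.1 holds with bounds independent of the frequencies, and $\bar f=0$. Along the motion, $\theta_j-N_j\theta_{j-1}=0$. The errors of the components are therefore $1/(2\pi\omega_1)$, $\rho_j$, $1/(2\pi\sqrt{\omega_j})$ and $\sqrt{\omega_j}\rho_j^s$. Thus, at integer ratios, $E$ is the exact order of the worst error over fields with given bounds.

**Example 5.2 (Two derivatives are needed at resonant frequencies).** For noninteger $s>0$, the Weierstrass series
$$v(\sigma,\tau)=\sum_{q\ge1}2^{-qs}\cos2\pi(\tau-2^q\sigma)$$
is $C^s$ in $\sigma$. Consider $\dot x=\sqrt\omega\,v(\sqrt\omega t,\omega t)$, for which $\bar x=0$. When $\sqrt\omega=2^q$, the $q$-th term is constant and all other terms integrate to zero over $[0,1]$. Hence
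$$x(1)=\omega^{(1-s)/2}.$$
The rate $\omega^{-1/2}$ fails for $s<2$, and the error is unbounded for $s<1$. In particular, the exceptional set in Theorem 3.1 cannot be omitted.

**Example 5.3 (The exponent in Theorem 3.1).** Fix $s_0>0$, let $k$ run over $1,2,4,8,\dots$, and put
$$v(\sigma,\tau)=\sum_kk^{-s_0}e(k\sigma+\tau)\in\mathbb C=\mathbb R^2.$$
With $z\in\mathbb C$ and $*$ denoting conjugation, consider
$$\dot z=\sqrt\omega\,v,\qquad\dot x_3=\sqrt\omega\operatorname{Im}(z^*v),\qquad\dot x_4=\cos2\pi\nu t.$$
Assumption 3.1 holds for every $s<s_0$. Since $Iv=v/(2\pi\mathrm i)$, formula (5) gives $\bar z=\bar x_4=0$ and $\bar x_3(t)=\frac t{2\pi}\sum_kk^{-2s_0}$.

The exact solution has $z(t)=W(t)-W(0)$, where
$$W(t)=\frac1{\sqrt\omega}\sum_k\frac{k^{-s_0}\,e((k\nu+\omega)t)}{2\pi\mathrm i\,(1+k/N)}.$$
Thus $x_3(t)=\int_0^t\operatorname{Im}(W^*\dot W)\,dt'+O(1/\omega)$. At $t_*=\lfloor\nu\rfloor/\nu\ge1/2$, the cross terms integrate to zero, and
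$$\bar x_3(t_*)-x_3(t_*)=\frac{t_*}{2\pi}\sum_kk^{-2s_0}\frac k{k+N}+O\Big(\frac1{\nu N}\Big).$$
The term $k=1$ of the sum is at least $1/(2N)$. The term with $N\le k<2N$ is at least $(2N)^{-2s_0}/2$. Taking $x_4$ into account, there is $c_0>0$ such that
$$\operatorname{err}\ge c_0\big(\nu^{-1}+N^{-\min\{2s_0,1\}}\big)$$
for all sufficiently large $\nu$ and every $N\ge1$.

Taking $s_0$ slightly larger than $s$ shows that (13) is false for $\gamma>\min\{2s,1\}$, whatever set of density zero is removed. For $\nu=\sqrt\omega$ and $s<s_0<1/2$, the error is at least $c_0\omega^{-s_0}$ at every large $\omega$.

**Example 5.4 (Two alternating planes).** In (25), let $\mathbf R$ be the identity on $[0,\frac12)$ and a quarter turn about $\mathbf e_1$ on $[\frac12,1)$. Then $\mathbf A=\operatorname{diag}(1,\frac12,\frac12)$, and B3 holds for every $s<1/2$. With $\nu=\sqrt\omega$, Theorem 3.1 gives the error $O(\omega^{-\gamma/2})$ for each $\gamma\in(0,1)$, outside a set of density zero.

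If instead $\sqrt\omega$ is an odd integer and $c\equiv0$, each of the $\sqrt\omega$ periods of the schedule in $[0,1]$ increases $p_2$ by $2/\sqrt{\pi\omega}$. Hence $p_2(1)=2/\sqrt\pi$, while $\bar p$ stays at the origin. Along these frequencies the trajectories do not converge to the averaged one.

## VI. Conclusion

For fields that are at least Lipschitz in the slower phases, second order recursive averaging holds on any number of time scales with the error (4), which is optimal at integer ratios. For control-affine systems with two fast scales, any positive Sobolev regularity in the slower phase suffices outside a set of ratios of density zero, and this set depends only on the inputs. The supremum of the exponents in (13) is exactly $\min\{2s,1\}$, and it is attained when $s>1/2$. We have not decided whether it is attained when $s\le1/2$, nor whether Theorem 3.1 extends to three or more fast scales.
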